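# Replicable Kernel Regression under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A replicable learner returns the same predictor, with probability at least $1-\rho$, when it is run with the same random seed on two independent samples. Existing guarantees require both samples to come from one distribution, and it has been an open question how much replicability survives a distribution shift. We answer this question for covariate shift in regression over the unit ball of a reproducing kernel Hilbert space. If the likelihood ratio of the two populations lies in $[1/B,B]$, the worst-case sample complexity for excess risk $\epsilon$ is $\rho^{-2}\epsilon^{-3}B^{\Theta(1/(\rho\sqrt\epsilon))}$, up to constant factors. The minimax risk is therefore of order $n^{-1/3}$ without shift and of order $1/\log^2 n$ for every fixed $B>1$. We also show that unlabeled samples from a common target population reduce the cost of the shift to a factor of $B$, which is optimal.

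## 1 Introduction

Replicability is a requirement on randomized learning algorithms under which an analysis can be checked by repeating it on fresh data (Impagliazzo et al., 2022). Let $\mathcal A(\mathbf D_n;r)$ denote the predictor computed from a sample $\mathbf D_n=((X_1,Y_1),\dots,(X_n,Y_n))$ and a random seed $r$. The learner is *$\rho$-replicable* if

$$
\mathbb P\big(\mathcal A(\mathbf D_n;r)\neq\mathcal A(\mathbf D_n';r)\big)\le\rho, \tag{1}
$$

where $\mathbf D_n$, $\mathbf D_n'$ and $r$ are independent and both samples are i.i.d. from the same distribution $P$.

A replication study seldom samples exactly the population of the original study. One would like (1) to hold when $\mathbf D_n\sim P^n$ and $\mathbf D_n'\sim Q^n$ for a related distribution $Q$. Coupling the samples gives the bound $\rho+n\,d_{\rm TV}(P,Q)$, which is informative only if $d_{\rm TV}(P,Q)<1/n$. Bun et al. (2023) give a bound of this kind and pose the behavior of replicability under distribution shift as an open problem. They ask for tighter positive and negative results for specific problems and families of distributions.

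In this paper, we solve this problem for kernel regression under *covariate shift*. The two populations share the conditional law of $Y$ given $X$, and their covariate distributions have an unknown likelihood ratio between $1/B$ and $B$. For prediction alone, such a shift changes the excess risk by a factor of at most $B$. For replicability it is much more costly. We show that the number $n^*$ of samples needed for excess risk $\epsilon$ satisfies

$$
\frac{c}{\rho^2\epsilon^3}\,B^{c/(\rho\sqrt\epsilon)}\;\le\; n^*\;\le\;\Big\lceil\frac{128}{\rho^2\epsilon^3}\,B^{8/(\rho\sqrt\epsilon)}\Big\rceil, \tag{2}
$$

where $c>0$ is a universal constant. The upper bound holds for every kernel bounded by one. The lower bound holds against all learners, for the linear kernel on $\ell_2$ and for the Gaussian, Laplace and Matérn kernels on $\mathbb R^p$, among others. To our knowledge, the dimension-free rate is new even for $B=1$.

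The upper bound rests on one observation. A ridge predictor concentrates around a nonrandom function, but that function depends on the covariate distribution. If we average the ridge predictors over a range of regularization parameters of logarithmic length $L$, this dependence is at most $(\log B)/L$ in the Hilbert norm. The lower bound shows that every learner must respond this slowly to changes in the covariate distribution.

We also determine the exponent for linear regression in finite dimension up to a logarithmic factor, and derive an exponential lower bound for classification. Finally, we show that the exponential cost disappears when both runs have unlabeled data from a common target population.

## 2 Background and Related Work

### 2.1 Kernel ridge regression

Let $K$ be a measurable kernel on $\mathcal X$ with $K(x,x)\le1$ and a separable reproducing kernel Hilbert space (RKHS) $\mathcal H$. We write $\|\cdot\|$ for the norm of $\mathcal H$ and for the operator norm, and set

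$$
\phi(x)=K(x,\cdot),\qquad \|f\|_P^2=\mathbb E_Pf(X)^2,\qquad \Sigma_P=\mathbb E_P[\phi(X)\otimes\phi(X)].
$$

Thus $\|f\|_P\le\|f\|$ and $\operatorname{tr}\Sigma_P\le1$. With $\hat\Sigma$ denoting the empirical version of $\Sigma_P$, the ridge predictor and its population counterpart are

$$
\hat f_\lambda=(\hat\Sigma+\lambda)^{-1}\frac1n\sum_{i=1}^nY_i\phi(X_i),\qquad f_{\lambda,P}=(\Sigma_P+\lambda)^{-1}\mathbb E_P[Y\phi(X)].
$$

Ridge regression is uniformly stable (Bousquet and Elisseeff, 2002). Pournaderi and Xiang (2026) use uniform stability to concentrate a fitted predictor around a nonrandom one, with a bound that depends on the number of parameters. We need the dimension-free Hilbert norm form of this step. It follows from an identity of Smale and Zhou (2007) and is recalled in Lemma 1.

### 2.2 Replicability and correlated sampling

Correlated sampling turns closeness in total variation into equality of outputs (Kleinberg and Tardos, 2002; Angel and Spinka, 2019). It was applied to replicability by Bun et al. (2023) and Kalavasis et al. (2023).

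We use the following version. The seed contains a unit-rate Poisson process of points $(z,v,t)$ in $\mathbb R^J\times(0,\infty)^2$. Given a density $q$, let $Z_q$ be the $z$-coordinate of the point with smallest $t$ among those with $v\le q(z)$. Then $Z_q\sim q$, and

$$
\mathbb P(Z_q\ne Z_{q'})\le1-\frac{\int\min(q,q')}{\int\max(q,q')}\le2\,d_{\rm TV}(q,q'). \tag{3}
$$

Replicable least squares and ridge estimators, with sample sizes polynomial in the dimension, appear in Esfandiari et al. (2023) and Eaton et al. (2025). Kalavasis et al. (2024) learn large-margin halfspaces by randomly projecting and then rounding a concentrated vector. Our rounding step follows the same plan.

Hopkins et al. (2024) relate replicable mean estimation to isoperimetry and obtain lower bounds quadratic in the dimension. The case $B=1$ of Theorem 2 is a regression analogue of their bound. For recent results on finite classes, see Larsen et al. (2026) and Zhang (2026). All of these sample complexity results concern two runs on the same distribution.

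### 2.3 Regression under covariate shift

Without a replicability requirement, Ma et al. (2023) show that suitably tuned kernel ridge regression is minimax optimal, up to logarithmic factors, when the likelihood ratio is bounded. Wang (2023) uses an undersmoothed ridge predictor to label covariates from the target population. Hirshberg et al. (2019) analyze linear functionals of ridge predictors by comparison with the true importance weights. We use the last two ideas in Theorem 4.

## 3 Replicability Guarantees

**Assumption 1 (Well-specified model).** The data distribution belongs to the class $\mathcal P$ of distributions with $\mathbb E[Y|X]=f^*(X)$ for some $f^*\in\mathcal H$ with $\|f^*\|\le1$, and with $\operatorname{Var}(Y|X)\le1$.

We call $P,Q\in\mathcal P$ a *$B$-shift* if

$$
P_{Y|X}=Q_{Y|X}\qquad\text{and}\qquad \frac1B\le\frac{dQ_X}{dP_X}\le B.
$$

A learner may output any function $\mathcal X\to\mathbb R$. It is *$(\rho,B)$-replicable* if (1) holds with $\mathbf D_n\sim P^n$ and $\mathbf D_n'\sim Q^n$ for every $B$-shift. It is *$\epsilon$-accurate* if $\mathbb E\|\mathcal A(\mathbf D_n;r)-f^*\|_P^2\le\epsilon$ for every $P\in\mathcal P$.

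Let $n^*(\epsilon,\rho,B)$ be the smallest $n$ for which some learner has both properties. Throughout, $\epsilon,\rho\in(0,1]$ and $B\ge1$. The letters $c,C,C_0$ denote positive universal constants, and $c,C$ may change between statements.

### 3.1 Replication without a common target

Our learner first averages the ridge path:

$$
\hat f=\int_0^1\hat f_{\epsilon e^{-L\tau}}\,d\tau,\qquad L=\frac{4\log B}{\rho\sqrt\epsilon}. \tag{4}
$$

It then rounds $\hat f$ using the seed. Let $J=\lceil8/\epsilon\rceil$, let $(e_l)$ be an orthonormal basis of $\mathcal H$, and let the seed contain independent standard Gaussians $\gamma_{jl}$. Define

$$
Gf=\Big(J^{-1/2}\sum_l\gamma_{jl}\langle f,e_l\rangle\Big)_{j\le J}.
$$

For each $f$ these series converge almost surely, and we set $Gf=0$ when they do not. Draw $Z\sim N(Gf,\frac\epsilon4I_J)$ by correlated sampling, and let $\mathcal R(f)$ be the function $x\mapsto\langle Z,G\phi(x)\rangle$.

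**Theorem 1 (Upper bound).** *The learner $\mathcal R(\hat f)$ is $\epsilon$-accurate and $(\rho,B)$-replicable whenever*

$$
n\ge\frac{128}{\rho^2\epsilon^3}\,B^{8/(\rho\sqrt\epsilon)}.
$$

The lower bound depends on the kernel only through one Gram matrix.

**Theorem 2 (Lower bound).** *Let $\rho\le1/4$ and $d\ge C_0$. Suppose that some points $x_0,\dots,x_d$ have Gram matrix $(K(x_i,x_j))_{i,j}\succeq C_0\,\epsilon d\,I$. Then*

$$
n^*(\epsilon,\rho,B)\ge\frac{c\,d^2}{\rho^2\epsilon}\,B^{c\sqrt d/\rho}.
$$

**Assumption 2 (Separated points).** For every $d$, some $d$ points have Gram matrix $\succeq I/2$.

This holds for the linear kernel on the unit ball of $\ell_2$. By taking the points far apart, it also holds for every translation-invariant kernel on $\mathbb R^p$ that has $K(x,x)=1$ and vanishes at infinity. Choosing $d=\lfloor1/(2C_0\epsilon)\rfloor$ in Theorem 2 gives our main result.

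**Corollary 1 (Sample complexity).** *Under Assumption 2, the bounds (2) hold for all $\epsilon\le c$, $\rho\le1/4$ and $B\ge1$. Hence, for fixed $\rho$ and $B$ and large $n$, the minimax excess risk of $(\rho,B)$-replicable learners is of order*

$$
(n\rho^2)^{-1/3}\quad\text{if }B=1,\qquad\qquad\Big(\frac{\log B}{\rho\log n}\Big)^2\quad\text{if }B>1.
$$

In finite dimension, a different learner replaces $1/\sqrt\epsilon$ in the exponent by the square root of the dimension, at the cost of a logarithmic factor.

**Theorem 3 (Finite dimension).** *If $\dim\mathcal H=p$, an $\epsilon$-accurate and $(\rho,B)$-replicable learner exists whenever*

$$
n\ge\frac{64}{\rho^2}\Big(\frac{6p}{\epsilon}\Big)^{16\sqrt p\,\log(3B)/\rho}.
$$

We now apply Theorem 2 to orthonormal vectors. For the upper bound, we use Theorem 3 if $p\le1/\epsilon$ and Theorem 1 otherwise.

**Corollary 2 (Linear regression).** *Consider the linear kernel on the unit ball of $\mathbb R^p$, and let $d_*=\min(p,1/\epsilon)$. For $p\ge C$, $\epsilon\le c$, $\rho\le1/4$ and $B\ge2$,*

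$$
c\,\frac{\sqrt{d_*}\log B}{\rho}\le\log n^*\le C\,\frac{\sqrt{d_*}\log B}{\rho}\,\log\frac1\epsilon.
$$

The exponential cost does not come from label noise. In the next result, $\mathcal P$ is replaced by the distributions realizable by a class of binary classifiers.

**Corollary 3 (Classification).** *Let the class shatter $d+1$ points, with $d\ge C_0$, and let $\rho\le1/4$. A $(\rho,B)$-replicable learner whose error is at most $1/200$ with probability at least $9/10$ needs $n\ge B^{c\sqrt d/\rho}$ samples.*

### 3.2 Replication with a common target

Suppose now that there is a target $Q\in\mathcal P$. Each run receives $n$ labeled points from its own source $P\in\mathcal P$, where $P_{Y|X}=Q_{Y|X}$ and $dQ_X/dP_X\le B$. Each run also receives its own $m$ unlabeled points from $Q_X$. The sources may differ, and the likelihood ratios remain unknown. Accuracy is measured in $\|\cdot\|_Q$.

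Let $\hat\Sigma_Q$ be the empirical operator of the unlabeled points, and define

$$
\hat f=(\hat\Sigma_Q+\epsilon)^{-1}\hat\Sigma_Q\,\hat f_{1/n}. \tag{5}
$$

**Theorem 4 (Common target).** *If $n\ge512B/(\rho^2\epsilon^3)$ and $m\ge1024/(\rho^2\epsilon^3)$, then $\mathcal R(\hat f)$ is $\epsilon$-accurate, and two runs agree with probability at least $1-\rho$.*

*Conversely, let Assumption 2 hold, with $\epsilon\le c$ and $\rho\le1/4$. Every learner with these two properties needs $n\ge cB/(\rho^2\epsilon^3)$, whatever the value of $m$.*

## 4 Discussion

The results separate two tasks that coincide when there is no shift. Agreeing on a predictor for a designated population costs a factor of $B$. Agreeing when each run sees only its own population costs $B^{\Theta(1/(\rho\sqrt\epsilon))}$.

**Comparison with the coupling bound.** At the sample size $n\asymp\rho^{-2}\epsilon^{-3}$, the bound $\rho+n\,d_{\rm TV}(P,Q)$ tolerates shifts of total variation about $\rho^3\epsilon^3$. Theorem 1 tolerates $\log B\le\rho\sqrt\epsilon$ at the same sample size, up to a constant factor. By Corollary 1, a sample size polynomial in $1/\rho$ and $1/\epsilon$ is possible exactly when $\log B=O(\rho\sqrt\epsilon\log(1/(\rho\epsilon)))$.

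**Large-margin halfspaces.** Halfspaces with margin $\tau$ shatter $\lfloor\tau^{-2}\rfloor$ orthonormal vectors. For small $\tau$, Corollary 3 gives $n\ge B^{c/(\rho\tau)}$. Hence no learner can extend the polynomial guarantees of Impagliazzo et al. (2022) and Kalavasis et al. (2024) to a fixed $B>1$.

**One-sided likelihood ratio bounds.** Without a common target, the lower bound on the ratio cannot be dropped. Any two marginals have likelihood ratio at most $2$ with respect to their average. A learner that satisfies (1) whenever $dQ_X/dP_X\le2$ is therefore $(2\rho,B)$-replicable for every $B$. For $\rho\le1/8$, Corollary 1 shows that no finite sample size makes it accurate.

**Misspecification.** Lemma 1 does not use Assumption 1. The learner of Theorem 1 therefore remains $\rho$-replicable in the ordinary sense for every distribution with $\mathbb EY^2\le2$.

## 5 Conclusion

We have determined the sample complexity of replicable kernel regression under bounded covariate shift, up to universal constants in the prefactor and in the exponent. We have also determined it up to a constant factor when a common target is available.

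The constants in the exponent are not optimized, and a logarithmic gap remains in Corollary 2. Our results concern sample size only, and we make no claim about the running time of correlated sampling. We also do not know whether the exponent $1/(\rho\tau)$ is attainable for large-margin classification.

## A Technical Lemmas

### A.1 Background

We use two standard facts about self-adjoint operators (Bhatia, 1997, Chapter V). If $0\preceq S\preceq T$, then:

- $(T+\lambda)^{-1}\preceq(S+\lambda)^{-1}$ for $\lambda>0$;
- $S^\alpha\preceq T^\alpha$ for $0<\alpha\le1$ (the Löwner–Heinz inequality).

### A.2 Concentration, shift and rounding

**Lemma 1 (Concentration).** *For every distribution with $\mathbb EY^2<\infty$,*

$$
\mathbb E\|\hat f_\lambda-f_{\lambda,P}\|^2\le\frac{\mathbb EY^2}{\lambda^2n}.
$$

**Proof:** Write $f=f_{\lambda,P}$ and $W_i=(Y_i-f(X_i))\phi(X_i)$. The definition of $f$ gives $\mathbb EW_i=\lambda f$, and so

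$$
\hat f_\lambda-f=(\hat\Sigma+\lambda)^{-1}\frac1n\sum_{i=1}^n(W_i-\mathbb EW_i).
$$

The inverse has norm at most $1/\lambda$. Since $f$ minimizes $\mathbb E(Y-f(X))^2+\lambda\|f\|^2$, comparison with the zero function gives $\mathbb E\|W_i\|^2\le\mathbb EY^2$. The claim follows by independence. $\blacksquare$

For $L\ge0$ and $P\in\mathcal P$, define

$$
F_L(t)=\int_0^1\frac{t}{t+\epsilon e^{-L\tau}}\,d\tau,\qquad \bar f_P=\int_0^1f_{\epsilon e^{-L\tau},P}\,d\tau=F_L(\Sigma_P)f^*.
$$

**Lemma 2 (Effect of the shift).** *We have $\|\bar f_P\|\le1$ and $\|\bar f_P-f^*\|_P\le\sqrt\epsilon/2$. If $P,Q$ form a $B$-shift and $L>0$, then*

$$
\|\bar f_P-\bar f_Q\|\le\frac{\log B}{L}.
$$

**Proof:** The first two bounds follow from $0\le F_L\le1$ and

$$
\sqrt t\,(1-F_L(t))\le\frac{\epsilon\sqrt t}{t+\epsilon}\le\frac{\sqrt\epsilon}2.
$$

Let $\beta=(\log B)/L$. Multiplying $t$ by $B$ translates the range of integration. Since the integrand lies in $[0,1]$,

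$$
F_L(Bt)=\int_\beta^{1+\beta}\frac{t}{t+\epsilon e^{-L\tau}}\,d\tau\le F_L(t)+\beta.
$$

Each function $t/(t+\lambda)=1-\lambda(t+\lambda)^{-1}$ is operator monotone, and hence so is $F_L$. As $\Sigma_Q\preceq B\Sigma_P$, we obtain

$$
F_L(\Sigma_Q)\preceq F_L(B\Sigma_P)\preceq F_L(\Sigma_P)+\beta I.
$$

Exchanging $P$ and $Q$ gives $\|F_L(\Sigma_P)-F_L(\Sigma_Q)\|\le\beta$. The marginals are mutually absolutely continuous, so the same $f^*$ serves for both distributions. $\blacksquare$

**Lemma 3 (Rounding).** *Let $\hat f,\hat f'$ be random elements of $\mathcal H$, independent of the seed. Let $\bar f,\bar f'\in\mathcal H$ be nonrandom, with*

$$
\mathbb E\|\hat f-\bar f\|^2\le\frac{\rho^2\epsilon}{64},\qquad \mathbb E\|\hat f'-\bar f'\|^2\le\frac{\rho^2\epsilon}{64},\qquad \|\bar f-\bar f'\|\le\frac{\rho\sqrt\epsilon}4.
$$

*Then $\mathbb P(\mathcal R(\hat f)\ne\mathcal R(\hat f'))\le\rho$. If also $\|\bar f\|\le1$ and $\|\bar f-f^*\|_P\le\sqrt\epsilon/2$, then $\mathbb E\|\mathcal R(\hat f)-f^*\|_P^2\le\epsilon$.*

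**Proof:** By Pinsker's inequality, $d_{\rm TV}(N(b,\frac\epsilon4I),N(b',\frac\epsilon4I))\le\|b-b'\|/\sqrt\epsilon$. Also, $\mathbb E\|Gf-Gf'\|^2=\|f-f'\|^2$ for fixed $f,f'$. Hence (3) gives

$$
\mathbb P(\mathcal R(\hat f)\ne\mathcal R(\hat f'))\le\frac2{\sqrt\epsilon}\,\mathbb E\|\hat f-\hat f'\|\le2\rho\Big(\frac18+\frac14+\frac18\Big)=\rho.
$$

For fixed $f$ and $x$, the variable $\mathcal R(f)(x)$ has mean $f(x)$ and variance

$$
\frac{\|f\|^2K(x,x)+f(x)^2}{J}+\frac\epsilon4K(x,x)\le\frac\epsilon4\big(\|f\|^2+1\big).
$$

Minkowski's inequality gives $\mathbb E\|\hat f-f^*\|_P^2\le(5/8)^2\epsilon$ and $\mathbb E\|\hat f\|^2\le(9/8)^2$. The risk is therefore at most $(25/64+145/256)\epsilon<\epsilon$. $\blacksquare$

### A.3 An inequality for exchangeable pairs

The next lemma shows that a sign vector which is often unchanged by a perturbation has little correlation with the perturbed coordinates.

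**Lemma 4.** *Let $((U,V),(U',V'))$ be an exchangeable pair, where $U=(U_1,\dots,U_d)$ and $V\in\{-1,1\}^d$. Suppose that the pairs $(U_i,U_i')$ are independent across $i$, and that $U'$ is conditionally independent of $V$ given $U$. Let $\Theta\in(0,1]$, and let $g$ satisfy*

$$
\mathbb Eg(U_i)^2\le1,\qquad\mathbb E[g(U_i')\mid U_i]=\cos\Theta\cdot g(U_i).
$$

*Then, for every $t>0$, the average $T=\frac1d\sum_iV_ig(U_i)$ satisfies*

$$
\mathbb P(|T|>t)\le\mathbb P(V\ne V')+\frac{2}{t\,\Theta\sqrt d}.
$$

**Proof:** Let $\tilde T=\frac1d\sum_iV_ig(U_i')$ and $E=\{V=V'\}$. On $E$ we have $\tilde T=\frac1d\sum_iV_i'g(U_i')$. Exchangeability then gives $\mathbb E[|T|\mathbf 1_E]=\mathbb E[|\tilde T|\mathbf 1_E]$.

Given $(U,V)$, the variables $g(U_i')-\cos\Theta\cdot g(U_i)$ are independent and centered. Each has unconditional second moment $\sin^2\Theta\cdot\mathbb Eg(U_i)^2$. Hence $\mathbb E(\tilde T-\cos\Theta\cdot T)^2\le\sin^2\Theta/d$, and

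$$
\mathbb E[|T|\mathbf 1_E]\le\cos\Theta\cdot\mathbb E[|T|\mathbf 1_E]+\frac{\sin\Theta}{\sqrt d}.
$$

Rearranging gives $\mathbb E[|T|\mathbf 1_E]\le\cot(\Theta/2)/\sqrt d\le2/(\Theta\sqrt d)$. Markov's inequality completes the proof. $\blacksquare$

## B Proof of Theorem 1

Every $P\in\mathcal P$ has $\mathbb EY^2\le2$. All regularization parameters in (4) are at least $\epsilon e^{-L}$. By Lemma 1 and Jensen's inequality,

$$
\mathbb E\|\hat f-\bar f_P\|^2\le\frac{2e^{2L}}{\epsilon^2n}\le\frac{\rho^2\epsilon}{64},
$$

where we used $e^{2L}=B^{8/(\rho\sqrt\epsilon)}$. The same bound holds for the run on $Q$, with center $\bar f_Q$.

If $B>1$, Lemma 2 gives $\|\bar f_P-\bar f_Q\|\le\rho\sqrt\epsilon/4$. If $B=1$, the centers are equal. The remaining hypotheses of Lemma 3 are the first two bounds of Lemma 2. $\blacksquare$

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 2

We take $C_0\ge10^6$ sufficiently large. All constants in $O(1/d)$ terms are universal. Set

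$$
k=\Big\lfloor\frac1{4\rho}\Big\rfloor,\quad\Theta=\frac{1000}{\sqrt d},\quad\theta=\frac\Theta k,\quad L=\frac{\log B}{2\theta},\quad a^2=2\cdot10^5\epsilon,\quad N=\frac1{a^2\theta^2}.
$$

Since $K(x,x)\le1$, the hypothesis on the Gram matrix gives $4a^2d\le C_0\epsilon d\le1$.

Suppose that an $\epsilon$-accurate, $(\rho,B)$-replicable learner exists with

$$
n\le dNe^L=\frac{k^2d^2}{2\cdot10^{11}\epsilon}\,B^{k\sqrt d/2000}. \tag{6}
$$

We derive a contradiction. The theorem then follows from $k\ge1/(8\rho)$.

**The random instance.** Let $U_i=(u_i,\xi_i)$ for $1\le i\le d$, where $u_i$ is uniform on $\mathbb R/2\pi\mathbb Z$, $\xi_i\sim N(0,1)$, and all these variables are independent. Define the $2L$-Lipschitz function

$$
s(u)=L\min\{1,(1-2\cos u)_+\}.
$$

Call $i$ *heavy* if $\cos u_i\ge1/2$, so that $s(u_i)=0$. Call it *light* if $\cos u_i\le0$, so that $s(u_i)=L$.

Under $P_U$, the covariate equals $x_i$ with probability $e^{-s(u_i)}/(2d)$, and equals $x_0$ with the remaining probability. The label is $N(a\xi_i,1)$ at $x_i$ and $N(0,1)$ at $x_0$.

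Call $\xi$ *admissible* if $\|\xi\|^2\le4d$. In that case the minimum-norm interpolant of the label means has squared norm at most $4a^2d/(C_0\epsilon d)\le1$, so $P_U\in\mathcal P$. By Chebyshev's inequality, $\xi$ is admissible with probability at least $1-1/d$.

Run the learner on a sample from $P_U$, and call its output $h$. Let $V_i=\operatorname{sign}h(x_i)$, with $\operatorname{sign}0=1$. Define

$$
T_1=\frac1d\sum_iV_i\xi_i\cos u_i,\qquad T_2=\frac1d\sum_iV_i\xi_i(-\cos u_i)_+.
$$

We show that accuracy makes $T_1+T_2$ large, while replicability makes each term small.

**Step 1: accuracy.** Let $\omega(u)=\cos u$ if $\cos u\ge1/2$, and $\omega(u)=-(\cos u)_+$ otherwise. Let $M$ be the set of heavy indices with $V_i\xi_i<0$. Then

$$
T_1+T_2=\frac1d\sum_iV_i\xi_i(\cos u_i)_+\ge\frac1d\sum_i|\xi_i|\,\omega(u_i)-\frac2d\sum_{i\in M}|\xi_i|. \tag{7}
$$

The first average on the right has mean $\sqrt{2/\pi}\,(\sqrt3-1)/\pi>0.18$ and variance at most $1/d$. It is at least $0.15$ with probability $1-O(1/d)$.

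For admissible $\xi$, Markov's inequality shows that $R=\|h-f^*\|_{P_U}^2$ is at most $10\epsilon$ with probability at least $0.9$. Each $i\in M$ has mass $1/(2d)$ and satisfies $|h(x_i)-a\xi_i|\ge a|\xi_i|$. On this event, the Cauchy–Schwarz inequality gives

$$
\frac2d\sum_{i\in M}|\xi_i|\le2\Big(\frac1d\sum_{i\in M}\xi_i^2\Big)^{1/2}\le\frac{2\sqrt{2R}}a\le0.02.
$$

Therefore

$$
\mathbb P(T_1+T_2>0.12)\ge0.9-O(1/d). \tag{8}
$$

**Paths of instances.** In each of the next two steps we construct a path $U=U^{(0)},\dots,U^{(k)}=U'$ with exchangeable endpoints. Given the path, we draw independent samples $\mathbf D^{(j)}\sim P_{U^{(j)}}^n$ and run the learner on all of them with one seed. Let $V$ and $V'$ be the sign vectors at the endpoints.

The pair $((U,V),(U',V'))$ is then exchangeable, and $U'$ is conditionally independent of $V$ given $U$. Splitting a rotation into $k$ small ones is the subadditivity device of Kindler and O'Donnell (2012).

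**Step 2: moving the covariate distribution.** Keep $\xi$ fixed and set $u_i^{(j)}=u_i+j\theta\zeta_i$, where the $\zeta_i$ are independent uniform signs.

In one step, $s(u_i)$ changes by at most $2L\theta=\log B$. The mass of each $x_i$ with $i\ge1$ thus changes by a factor of at most $B$. Let $q,q'\le1/2$ be the total masses of these points before and after the step. Then

$$
\frac{1-q'}{1-q}\le\frac{1-q/B}{1-q}\le2-\frac1B\le B,
$$

and the same holds with $q$ and $q'$ exchanged. So consecutive instances form a $B$-shift when $\xi$ is admissible. A union bound gives $\mathbb P(V\ne V')\le k\rho+1/d$.

The function $g(u,\xi)=\xi\cos u$ satisfies the hypotheses of Lemma 4, because $\mathbb E_\zeta\cos(u+\Theta\zeta)=\cos\Theta\cos u$. Hence

$$
\mathbb P(|T_1|>0.06)\le k\rho+\frac1{30}+O(1/d). \tag{9}
$$

**Step 3: moving the light labels.** Keep $u$ fixed, and let $\tilde\xi$ be an independent copy of $\xi$. For light $i$, set

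$$
\xi_i^{(j)}=\cos(j\theta)\,\xi_i+\sin(j\theta)\,\tilde\xi_i,
$$

and leave the other coordinates unchanged. Since $\|\xi^{(j)}\|^2\le\|\xi\|^2+\|\tilde\xi\|^2$, the whole path is admissible with probability at least $1-1/d$.

Fix $j$, condition on $u$, and write $\eta=\xi^{(j)}$ and $\eta'=\xi^{(j+1)}$. We construct auxiliary samples $\mathbf S$ and $\mathbf S'$ that are usually equal. The sample $\mathbf S$ will have law $P_{(u,\eta)}^n$ given $\eta$, and $\mathbf S'$ will have law $P_{(u,\eta')}^n$ given $\eta'$.

Give both samples the same fresh covariates, and let $N_i$ be the number of occurrences of $x_i$. For light $i$, (6) gives $\mathbb EN_i\le N/2$. Let $\mathcal E$ be the event that $N_i\le N$ for all light $i$. By Chebyshev's inequality,

$$
\mathbb P(\mathcal E^c)\le\frac{2d}N=2da^2\theta^2\le\frac{\theta^2}2.
$$

On $\mathcal E^c$, draw the labels of the two samples separately from their correct laws. On $\mathcal E$, use common labels with the correct law at all points that are not light. For light $i$, let

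$$
Z_i=\frac{\eta_i+\eta_i'}{1+\cos\theta}.
$$

The variables $\eta_i,\eta_i'$ are standard Gaussians with correlation $\cos\theta$. Thus $Z_i-\eta_i$ is centered Gaussian with variance $\tan^2(\theta/2)\le\theta^2$, and is independent of $\eta$. The same holds with $\eta'$ in place of $\eta$.

Given the $Z_i$, draw the common vector of the $N_i$ labels at $x_i$, independently across $i$, from the Gaussian law with

$$
\text{mean }\ aZ_i\mathbf 1\qquad\text{and covariance }\ I-a^2\tan^2(\theta/2)\,\mathbf 1\mathbf 1^\top.
$$

This matrix is positive semidefinite because $N_ia^2\theta^2\le1$. Given $\eta$ and the covariates, these label vectors are independent Gaussians with means $a\eta_i\mathbf 1$ and covariance $I$. The same is true for $\eta'$. Both samples therefore have the required laws, and $\mathbf S=\mathbf S'$ on $\mathcal E$.

Given $\eta$, the samples $\mathbf D^{(j)}$ and $\mathbf S$ are independent and have the same law. So the probability that $\eta$ is admissible and their outputs differ is at most $\rho$. The same applies to $\eta'$, $\mathbf D^{(j+1)}$ and $\mathbf S'$. Summing over $j$ gives

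$$
\mathbb P(V\ne V')\le\frac1d+k\Big(2\rho+\frac{\theta^2}2\Big)=2k\rho+O(1/d).
$$

The function $g(u,\xi)=\xi(-\cos u)_+$ vanishes at coordinates that are not light, so it satisfies the hypotheses of Lemma 4. Hence

$$
\mathbb P(|T_2|>0.06)\le2k\rho+\frac1{30}+O(1/d). \tag{10}
$$

**Conclusion.** Since $3k\rho\le3/4$, the bounds (9) and (10) give $\mathbb P(T_1+T_2>0.12)\le0.82+O(1/d)$. This contradicts (8) when $C_0$ is large enough. $\blacksquare$

### C.2 Proof of Corollary 3

Use the same $k,\Theta,L$ and the same covariate distributions on the shattered points. Let the $\xi_i$ be independent uniform signs. Give $x_i$ the label $\xi_i$, and give $x_0$ the label $1$. Every instance is realizable.

The first average on the right of (7) now has mean $(\sqrt3-1)/\pi>0.18$. The second term is at most four times the classification error. Thus (8) holds. Step 2 is unchanged, so (9) holds too.

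Suppose that $n\le e^L$. A light point is then sampled with probability at most $1/2$. If none is sampled, $V$ is conditionally independent of the light labels given $u$ and the covariates, and the conditional second moment of $T_2$ is at most $1/d$. Hence $\mathbb P(|T_2|>0.06)\le1/2+O(1/d)$. Together with (9), this contradicts (8). Therefore $n>e^L=B^{k\sqrt d/2000}$. $\blacksquare$

## D Proof of Theorem 3

Identify $\mathcal H$ with $\mathbb R^p$, and set

$$
t=\frac\rho{8\sqrt p},\qquad\alpha=\frac t{\log(3B)},\qquad\lambda=\Big(\frac\epsilon{6p}\Big)^{1/\alpha},\qquad\Lambda=(I+\hat\Sigma/\lambda)^\alpha.
$$

Then $\alpha\le1$, $p\lambda\le1$, and the hypothesis reads $n\ge64/(\rho^2\lambda^2)$.

Let $\tilde f$ be the minimum-norm least squares estimator, and let $\mu=(I-\Lambda^{-1})\tilde f$. The learner outputs $Z\sim N(\mu,\Lambda^{-1})$, drawn by correlated sampling. We write $\|f\|_\Lambda^2=\langle f,\Lambda f\rangle$.

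Let $v=\hat\Sigma^{+}\frac1n\sum_i(Y_i-f^*(X_i))\phi(X_i)$, where $\hat\Sigma^+$ is the pseudoinverse. Since $I-\Lambda^{-1}$ vanishes on $\ker\hat\Sigma$,

$$
\mu=f^*-\Lambda^{-1}f^*+w,\qquad w=(I-\Lambda^{-1})v.
$$

Given the covariates, $v$ is centered and $\mathbb E\langle v,\hat\Sigma v\rangle\le p/n$. Also, $(\Lambda-I)^2\Lambda^{-1}\preceq\Lambda-I\preceq\hat\Sigma/\lambda$. Hence

$$
\mathbb E\big[\|w\|_\Lambda^2\mid X_1,\dots,X_n\big]\le\frac p{n\lambda}\le\frac{\rho^2}{64}. \tag{11}
$$

We also use $\mathbb E\|\hat\Sigma-\Sigma_P\|^2\le1/n$, which holds even for the Hilbert–Schmidt norm.

**Accuracy.** Given the covariates, $\mathbb E\|Z-f^*\|_\Lambda^2\le p+2\le3p$. Since $x(1+x/\lambda)^{-\alpha}\le\lambda^\alpha$ for $x\in[0,1]$,

$$
\|\Lambda^{-1/2}\Sigma_P\Lambda^{-1/2}\|\le\lambda^\alpha+\|\hat\Sigma-\Sigma_P\|.
$$

Therefore $\mathbb E\|Z-f^*\|_P^2\le3p(\lambda^\alpha+n^{-1/2})\le6p\lambda^\alpha=\epsilon$.

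**Replicability.** Mark the quantities of the second run with primes. Except with probability $8/(n\lambda^2)\le\rho/8$, both empirical operators are within $\lambda/2$ of their means. On this event,

$$
(3B)^{-1}(\hat\Sigma+\lambda)\preceq\hat\Sigma'+\lambda\preceq3B(\hat\Sigma+\lambda).
$$

The Löwner–Heinz inequality gives $e^{-t}\Lambda\preceq\Lambda'\preceq e^t\Lambda$. So the eigenvalues $\kappa_j$ of $\Gamma=\Lambda^{1/2}\Lambda'^{-1}\Lambda^{1/2}$ lie in $[e^{-t},e^t]$.

The Kullback–Leibler divergence of the second Gaussian from the first is

$$
\frac12\sum_j(\kappa_j-1-\log\kappa_j)+\frac12\|\mu-\mu'\|_\Lambda^2\le\frac12\big(pt^2+\|\mu-\mu'\|_\Lambda^2\big).
$$

By (3) and Pinsker's inequality, the conditional probability of disagreement is at most $\sqrt p\,t+\|\mu-\mu'\|_\Lambda$. Moreover,

$$
\|\mu-\mu'\|_\Lambda\le\|(\Gamma-I)\Lambda^{-1/2}f^*\|+\|w\|_\Lambda+\|w'\|_\Lambda\le2t+\|w\|_\Lambda+2\|w'\|_{\Lambda'}.
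$$

Using (11), the probability of disagreement is at most $\rho/8+3\sqrt p\,t+3\rho/8<\rho$. $\blacksquare$

## E Proof of Theorem 4

### E.1 Upper bound

Let $v=\hat f_{1/n}-f^*$ and $A=(\hat\Sigma+1/n)^{-1}$. Fix $b\in\mathcal H$ and condition on the labeled covariates. The squared mean of $\langle b,v\rangle$ is at most $\|Ab\|^2/n^2$, and its variance is at most $\langle Ab,\hat\Sigma Ab\rangle/n$. Adding these terms and taking expectations gives

$$
\mathbb E\langle b,v\rangle^2\le\frac1n\,\mathbb E\langle b,Ab\rangle\le\|b\|^2. \tag{12}
$$

Taking $b=\phi(x)$ shows that $\mathbb E\|v\|_Q^2\le1$.

For any real numbers $\beta_1,\dots,\beta_n$, completing squares gives

$$
\langle b,Ab\rangle=\sup_{f\in\mathcal H}\Big\{2\langle b,f\rangle-\frac1n\sum_if(X_i)^2-\frac{\|f\|^2}n\Big\}\le\frac1n\sum_i\beta_i^2+n\Big\|b-\frac1n\sum_i\beta_i\phi(X_i)\Big\|^2.
$$

Choose $b=\Sigma_Qe_l$ and $\beta_i=\frac{dQ_X}{dP_X}(X_i)\,e_l(X_i)$. Then $\mathbb E[\beta_i\phi(X_i)]=b$ and $\mathbb E\beta_i^2\le B\|e_l\|_Q^2$. Hence $\mathbb E\langle b,Ab\rangle\le2B\|e_l\|_Q^2$. Summing (12) over $l$ yields

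$$
\mathbb E\|\Sigma_Qv\|^2\le\frac{2B}n\operatorname{tr}\Sigma_Q\le\frac{2B}n.
$$

The unlabeled sample is independent of $v$, so

$$
\mathbb E\|\hat\Sigma_Qv\|^2\le\mathbb E\|\Sigma_Qv\|^2+\frac{\mathbb E\|v\|_Q^2}m\le\frac{2B}n+\frac1m.
$$

Now decompose (5) as

$$
\hat f-f_{\epsilon,Q}=(\hat\Sigma_Q+\epsilon)^{-1}\hat\Sigma_Qv+\big[(\hat\Sigma_Q+\epsilon)^{-1}\hat\Sigma_Qf^*-f_{\epsilon,Q}\big].
$$

Lemma 1, applied with the noiseless labels $f^*(X)$, bounds the mean squared norm of the bracket by $1/(\epsilon^2m)$. Therefore

$$
\big(\mathbb E\|\hat f-f_{\epsilon,Q}\|^2\big)^{1/2}\le\frac1\epsilon\Big(\sqrt{\frac{2B}n}+\frac2{\sqrt m}\Big)\le\frac{\rho\sqrt\epsilon}8.
$$

The center $f_{\epsilon,Q}$ depends only on $Q$, so it is the same in both runs. Lemma 2 with $L=0$ and Lemma 3 complete the proof. $\blacksquare$

### E.2 Lower bound

Take $d=\lfloor1/(2C_0\epsilon)\rfloor$ and follow Appendix C.1, but set $L=\log B$ and $s\equiv L$. The source gives mass $1/(2Bd)$ to each of $x_1,\dots,x_d$. Let the target give mass $1/(2d)$ to each of these points and mass $1/2$ to $x_0$. Then $dQ_X/dP_X\le B$. Heavy and light indices are still defined by $\cos u_i$.

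Step 1 holds because the risk is measured under $Q$. Step 2 holds because the instance does not change along that path. In Step 3, give $\mathbf S$ and $\mathbf S'$ the same fresh unlabeled sample, whose law does not depend on $\xi$. The rest of that step is unchanged.

The same contradiction shows that $n>dNe^L=dNB\ge cB/(\rho^2\epsilon^3)$. $\blacksquare$
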